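\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem*{thm}{Theorem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\CNOT}{\mathrm{CNOT}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{A Short Proof of the Gate Count Formulas for\\ CNOT-Reduced SRBB-Based Unitary Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, a short and self-contained proof is given of the gate count theorem of Belli, Mordacci and Amoretti for the CNOT-reduced circuit built on the Standard Recursive Block Basis (SRBB). The CNOTs that survive the reduction are counted directly, as bit flips along a closed walk on a hypercube: a Gray code for the diagonal factor and an ordinary binary counter for the even and odd factors. The correctness of the circuit and the 2-qubit exception both come from a remark on traces. The optimality of the diagonal factor is also recovered in a few lines, among all ancilla-free circuits of CNOTs and $z$-rotations.
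\end{abstract}

\section{Introduction}
Variational unitary synthesis fixes a parameterized circuit and tunes its angles to approach a target operator. Sarkar and Adhikari~\cite{SA23,SA24} derived such a circuit from the Standard Recursive Block Basis (SRBB). Belli, Mordacci and Amoretti~\cite{BMA} then gave a scalable procedure that removes CNOTs from it. Their main theorem~\cite[Proposition~8]{BMA} gives the exact size of the resulting layer and the number of CNOTs saved. Its proof counts cancelled gates through a recursive pattern in binary tables, with a further summation for the odd factor, and imports the block decompositions from~\cite{SA23,SA24}. The 2-qubit case rests on explicit matrix computations. A separate long argument shows that the ordering of the diagonal factor is optimal~\cite[Proposition~5]{BMA}.

Several ingredients used below are well known, and are reproved only for completeness. The Gray code circuit for diagonal operators is due to Bullock and Markov~\cite{BM}; see also Welch et al.~\cite{Welch}, and Zhang, Huang and Li~\cite{ZHL}, who count its gates before and after cancellation. Uniformly controlled rotations, and the saving obtained by mirroring them, are due to M\"ott\"onen et al.~\cite{Mottonen}. Counting the flips of a binary counter bit by bit is a textbook device~\cite{CLRS}. The optimality proof uses the parity labels of Amy, Azimzadeh and Mosca~\cite{AAM}. Its closest relative is a bound of Cao et al.~\cite[Lemma~2.2]{Cao}, who find $n-1$ unavoidable extra gates in parity networks for connected graphs.

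The simplification consists of the following points.
\begin{enumerate}
\item Surviving gates are counted instead of cancelled ones. One identity then covers the diagonal, even and odd factors, with no tables and no recursion.
\item The block structure of the factors, including the exception at $n=2$, is read off from the traces of the generators.
\item Optimality follows by listing the parities carried by the wires, without comparing orderings.
\end{enumerate}
Only definitions are taken from~\cite{BMA,SA23,SA24}. The external facts used are the Euler decomposition of $SU(2)$, the existence of cyclic Gray codes, and the fact that the Walsh functions $u\mapsto(-1)^{s\cdot u}$ form an orthogonal basis.

Section~\ref{sec:algebra} describes the layer and its block structure. Section~\ref{sec:count} builds the circuit and proves the theorem, and Section~\ref{sec:end} closes with two comments.

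\section{The SRBB layer: the algebraic structure}\label{sec:algebra}
Let $n\geqslant2$ and $N=2^{n-1}$. Qubits are numbered from $1$ to $n$, and bit strings are identified with integers, the first bit being the most significant. Thus $\ket{u,t}$, with $u\in\F^{n-1}$ and $t\in\F$, is the basis vector in position $2u+t+1$. A matrix is called \emph{block-diagonal} if it preserves the plane of $\ket{u,0},\ket{u,1}$ for every $u$. Circuits are written as matrix products. The gate $\CNOT_{(i,j)}$ has control $i$ and target $j$, while $R_y(\theta)=e^{-i\theta\sigma_2/2}$ and $R_z(\theta)=e^{-i\theta\sigma_3/2}$.

\subsection{The basis and the three factors}
Apart from the identity, the diagonal SRBB elements are the Pauli strings $\sigma_3^s=\sigma_3^{s_1}\otimes\dots\otimes\sigma_3^{s_n}$ with $s\neq0$. There are also two off-diagonal elements for each pair of positions $a<b$. Once the recursive definition~\cite[Section~2.1]{BMA} is unrolled, they are obtained from
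\[
S=\operatorname{diag}(1,-1,\dots,1,-1)
\]
by overwriting the $2\times2$ submatrix in positions $b-1,b$ with $\sigma_1$ or $\sigma_2$, and then exchanging the rows and the columns $a$ and $b-1$.

For $0\neq w\in\F^n$, let $G_w$ be the product of the exponentials $e^{i\theta_UU}$ over the off-diagonal elements $U$ whose two basis vectors have bit strings with XOR equal to $w$. The order inside $G_w$ will play no role. One layer is the operator $Z\,\Psi\,\Phi$, where
\begin{equation}\label{eq:layer}
Z=\prod_{s\neq0}e^{i\theta_s\sigma_3^s},\qquad
\Psi=\prod_{x=0}^{N-1}G_{(x,1)},\qquad
\Phi=\prod_{x=1}^{N-1}G_{(x,0)}.
\end{equation}
The even and odd \emph{edges} are the involutions
\[
E_x=\prod_{j:\,x_j=1}\CNOT_{(n,j)},\qquad O_x=K_xE_xK_x\quad(x\neq0),
\]
where $K_x=\CNOT_{(k,n)}$ and $k$ is the position of the leading $1$ of $x$. Setting $M_x^e=E_xG_{(x,1)}E_x$ and $M_x^o=O_xG_{(x,0)}O_x$ gives\footnote{In~\cite{BMA}, $E_x$ and $O_x$ are written $\prod T_x^e$ and $\prod T_x^o$, and $M_0^e$ is the first sub-factor of $\Psi$. For each $u$ with $u_k=0$, the edge $E_x$ exchanges $\ket{u,1}$ with $\ket{u\oplus x,1}$, and $O_x$ exchanges it with $\ket{u\oplus x,0}$. The elements attached there to these transpositions are exactly those of $G_{(x,1)}$ and $G_{(x,0)}$. The edges are defined here as in Appendix~A and Section~4.2 of~\cite{BMA}, on which the theorem is based; the lists printed for $n=4$ in its Appendix~C differ, and are not disjoint.}
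\begin{equation}\label{eq:factors}
\Psi=\prod_{x=0}^{N-1}E_xM_x^eE_x,\qquad \Phi=\prod_{x=1}^{N-1}O_xM_x^oO_x.
\end{equation}

\subsection{From traces to block-diagonal matrices}
\begin{prop}\label{prop:blocks}
Every $M_x^{e/o}$ is a block-diagonal unitary of determinant $1$. The blocks of $M_x^e$ lie in $SU(2)$, and for $n=2$ so do those of $M_1^o$.
\end{prop}
\begin{proof}
An off-diagonal element is traceless, acts as a Pauli matrix on the plane of its two positions, and is diagonal elsewhere. The edges act linearly on bit strings, with $E_x(x,1)=O_x(x,0)=(0,1)$. After conjugation by the edge, each generator of $M_x^{e/o}$ is therefore block-diagonal and traceless, and its Pauli block is traceless too.

For $n=2$ there is just one other block, which must then be traceless. In the even case, for any $n$, the positions $a$ and $b-1$ have the same parity, so the element agrees with $S$ outside its plane. Since $E_x$ commutes with $S$, all the other blocks equal $\sigma_3$. The claims now follow from $\det e^{i\theta H}=e^{i\theta\operatorname{tr}H}$.
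\end{proof}

\section{Counting CNOT gates along closed walks}\label{sec:count}
The reduction of all three factors is governed by the following identity.

\begin{prop}\label{prop:walk}
Let $c_1,\dots,c_m$ be commuting CNOTs, $m\geqslant1$, and put $F_x=\prod_{j:\,x_j=1}c_j$. Let $g_0=0,g_1,\dots,g_{2^m-1}$ be an ordering of $\F^m$, and let $g_{2^m}=0$. For any circuits $A_i$,
\begin{equation}\label{eq:walk}
\prod_{i=0}^{2^m-1}F_{g_i}A_iF_{g_i}=\prod_{i=0}^{2^m-1}A_iF_{g_i\oplus g_{i+1}}.
\end{equation}
Outside the $A_i$, the left side has $m2^m$ CNOTs. The right side has $2^m$ for a cyclic Gray code, and $2^{m+1}-2$ for the increasing order.
\end{prop}
\begin{proof}
The identity follows from $F_xF_y=F_{x\oplus y}$. On the left, each $c_j$ occurs twice for half of the strings. On the right, there is one CNOT per bit flip along the closed walk $g_0,\dots,g_{2^m}$. A Gray code flips one bit per step. A counter modulo $2^m$ flips its bits $2^m,2^{m-1},\dots,2$ times, respectively.
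\end{proof}

\subsection{Diagonal and block-diagonal contributions}
Fix a qubit $q$ and an axis $\nu\in\{y,z\}$, and take $c_j=\CNOT_{(j,q)}$ for $j<q$. When the first $q-1$ qubits are in the state $\ket u$, the circuit $F_sR_\nu(\alpha_s)F_s$ rotates qubit $q$ by $(-1)^{s\cdot u}\alpha_s$, because $\sigma_1R_\nu(\alpha)\sigma_1=R_\nu(-\alpha)$. These circuits commute. Their product over $s\in\F^{q-1}$ rotates qubit $q$ by $\sum_s(-1)^{s\cdot u}\alpha_s$, which can be any real function of $u$.

Let $\Lambda_q^\nu$ be this product, arranged in Gray order and written as the right side of~\eqref{eq:walk}. For $q\geqslant2$ it has $2^{q-1}$ rotations and $2^{q-1}$ CNOTs, and its rightmost gate is a CNOT. For $q=1$ it is a single rotation. The mirrored circuit $\overline\Lambda{}_q^\nu$ implements the same operator, since it lists the same commuting factors backwards. Define, with independent angles,
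\[
D_m=\Lambda_1^z\Lambda_2^z\cdots\Lambda_m^z,\qquad
W=\overline\Lambda{}_n^z\,\Lambda_n^y\,\overline\Lambda{}_n^z,
\]
where the two equal CNOTs that meet to the right of $\Lambda_n^y$ are deleted. Thus $D_m$ has $2^m-1$ rotations and $2^m-2$ CNOTs, and $W$ has $3N$ rotations and $3N-2$ CNOTs. In~\cite{BMA}, $W$ is called $M_nZYZ$, and $D_{n-1}$ serves as the pre- and post-scaling circuit.

\begin{prop}\label{prop:circuits}
For suitable angles, $D_n$ implements $Z$, $W$ implements any block-diagonal matrix with $SU(2)$ blocks, and $D_{n-1}WD_{n-1}$ implements any block-diagonal unitary of determinant $1$.
\end{prop}
\begin{proof}
On qubit $q$ one has $F_sR_z(-2\theta)F_s=\exp(i\theta\sigma_3^{(s,1,0,\dots,0)})$. Hence $D_m$ implements $\prod e^{i\theta_s\sigma_3^s}$ over all nonzero $s\in\F^m$, grouped by the position of their last $1$. The second claim is the Euler decomposition $R_zR_yR_z$ of each block.

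For the third, write the blocks as $e^{i\varphi_u}V_u$, choosing $V_u\in SU(2)$ for $u\neq0$ and $\varphi_0=-\sum_{u\neq0}\varphi_u$. The determinant condition gives $V_0\in SU(2)$ as well. The Walsh expansion of $\varphi$ has no constant term, so one copy of $D_{n-1}$ supplies the phases. The other copy is given zero angles.
\end{proof}

The next statement is not needed for the count. It contains~\cite[Proposition~5]{BMA}, since any reordering of the diagonal contributions, followed by CNOT cancellations, gives a circuit valid for all angles.

\begin{prop}\label{prop:optimal}
If $2^n\theta_s\notin2\pi\mathbb{Z}$ for all $s\neq0$, every $n$-qubit circuit of CNOTs and $z$-rotations that implements $Z$ has at least $2^n-2$ CNOTs.
\end{prop}
\begin{proof}
On input $\ket v$, the wires carry $n$ linearly independent parities $s\cdot v$ at all times, and a rotation on such a wire adds a multiple of $(-1)^{s\cdot v}$ to the phase. If a nonzero parity $s\cdot v$ never appeared, orthogonality would give $1=\prod_v\langle v|Z\ket v^{(-1)^{s\cdot v}}=e^{i2^n\theta_s}$. So all $2^n-1$ of them appear.

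List the $n$ inputs and the parities written by the $c$ CNOTs. As $Z$ is diagonal, every wire that is ever a target has its input written back, so this input is listed at least twice. At most one wire is never a target: if wires $i$ and $j$ both stayed fixed, independence would prevent $v_i\oplus v_j$ from appearing. Hence $n+c\geqslant(2^n-1)+(n-1)$.
\end{proof}

\subsection{Even and odd contributions}
Between consecutive edges in~\eqref{eq:factors}, the procedure of~\cite[Algorithms~3--5]{BMA} makes the replacements
\begin{equation}\label{eq:rules}
E_xE_{x+1}\to E_{x\oplus(x+1)},\qquad
O_xO_{x+1}\to K_xE_{x\oplus(x+1)}K_x.
\end{equation}
The second one is made only when $x$ and $x+1$ have a $1$ in a common position. This happens exactly when $x+1$ is not a power of two, that is, when $K_x=K_{x+1}$. Both replacements are therefore identities.

\begin{prop}\label{prop:edges}
The edges of $\Psi$ and $\Phi$ contain $2(n-1)N+4(N-1)$ CNOTs before the replacements~\eqref{eq:rules}, and $6(N-1)+2(n-1)$ after them.
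\end{prop}
\begin{proof}
By Proposition~\ref{prop:walk}, with $m=n-1$ and the increasing order, the $E$'s in $\Psi$ contain $(n-1)N$ gates before and $2(N-1)$ after. The $E$'s in $\Phi$ give the same two numbers, because a merger is skipped only when $x$ and $x+1$ have no common $1$, where it would remove nothing.

Initially there are $4(N-1)$ gates $K_x$. Those that survive are the two adjacent to each of the $N-1$ factors $M_x^o$, and the two enclosing each of the $n-1$ runs $2^j\leqslant x<2^{j+1}$.
\end{proof}

\subsection{The CNOT-reduced circuit}
The \emph{original circuit}, which is the baseline of~\cite{BMA}, implements $Z$ and~\eqref{eq:factors} as follows. Each $e^{i\theta_s\sigma_3^s}$ is a separate circuit $FR_zF$, with $2(|s|-1)$ CNOTs, where $|s|$ is the Hamming weight. The edges are written in full. Each $M_x^e$ is a copy of $W$. Each $M_x^o$ is a copy of $D_{n-1}WD_{n-1}$ if $n\geqslant3$, and of $W$ if $n=2$.

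The \emph{reduced circuit}~\cite[Algorithm~6]{BMA} uses $D_n$ for $Z$ and applies~\eqref{eq:rules}. For $n=2$, equal adjacent CNOTs are also deleted. The choice of the Gray codes does not affect the counts.

\begin{thm}[{\cite[Proposition~8]{BMA}}]
For all values of the parameters, the reduced circuit implements the layer $Z\Psi\Phi$ with suitable angles. For $n\geqslant3$, its numbers of CNOTs and rotations, and the number of CNOTs saved with respect to the original circuit, are
\begin{equation}\label{eq:main}
\begin{aligned}
N_{CNOT}&=2^{2n+1}-5\cdot2^{n-1}+2n-4,\\
N_{Rot}&=2^{2n+1}-5\cdot2^{n-1}+1,\\
CNOT_{red}&=2^n(2n-5)-2n+8.
\end{aligned}
\end{equation}
For $n=2$, they are $18$, $21$ and $4$, respectively.
\end{thm}

\subsubsection{Proof of the general formulas}
Correctness, for every $n\geqslant2$, follows from Propositions~\ref{prop:blocks} and~\ref{prop:circuits} and the identities~\eqref{eq:rules}. For $n\geqslant3$, the reduced circuit consists of the following parts, the last row being Proposition~\ref{prop:edges}.
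\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Part&Copies&Rotations per copy&CNOTs per copy\\
\hline\hline
$D_n$&$1$&$2N-1$&$2N-2$\\
$W$&$2N-1$&$3N$&$3N-2$\\
$D_{n-1}$&$2N-2$&$N-1$&$N-2$\\
all edges&$1$&$0$&$6(N-1)+2(n-1)$\\
\hline
\end{tabular}
\end{center}
The totals are $8N^2-5N+1$ rotations and $8N^2-5N+2n-4$ CNOTs. The original circuit differs only in the first and last rows, and its $Z$-factor has $\sum_{s\neq0}2(|s|-1)=2nN-2(2N-1)$ CNOTs. The savings in these two rows add up to
\[
\bigl[2(n-3)N+4\bigr]+\bigl[2(n-2)N-2n+4\bigr]=2N(2n-5)-2n+8.
\]
Since $N=2^{n-1}$, this is~\eqref{eq:main}.

\subsubsection{The case $n=2$}
At $n=N=2$ the same sums give $22$ CNOTs, $23$ rotations and no saving. The two copies of $D_1$, each a single rotation, are now absent, which leaves $21$ rotations. With $C=\CNOT_{(1,2)}$ and $E=\CNOT_{(2,1)}$, the circuit reads
\[
D_2\cdot W\cdot E\,W\,E\cdot CEC\,W\,CEC.
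\]
The circuit $D_2$ has $C$ at its right end, while $W$ has $C$ at its left end and a rotation at its right end. Exactly two pairs therefore cancel, at the junctions $D_2\cdot W$ and $CEC\cdot W$. This saves $4$ CNOTs and leaves $18$.\qed

\section{Conclusions}\label{sec:end}
In this work, the gate count formulas for the CNOT-reduced SRBB layer have been derived from the lengths of two closed walks, the Gray code and the binary counter. The proof of Proposition~\ref{prop:circuits} also shows that one copy of $D_{n-1}$ in each odd factor is redundant, so that $(N-1)(N-2)$ further CNOTs can be removed. As in~\cite{BMA}, the theorem concerns the size of one specific circuit. How well a single layer approximates an arbitrary unitary is studied numerically there, and is not addressed here.

\begin{thebibliography}{10}

\bibitem{AAM}
M.~Amy, P.~Azimzadeh, and M.~Mosca.
On the CNOT-complexity of CNOT-phase circuits.
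arXiv:1712.01859, 2017.

\bibitem{BMA}
G.~Belli, M.~Mordacci, and M.~Amoretti.
A novel single-layer quantum neural network for approximate SRBB-based unitary synthesis.
arXiv:2412.03083, 2024. Numbering refers to the version accepted in \emph{Quantum}, 2026.

\bibitem{BM}
S.~S. Bullock and I.~L. Markov.
Asymptotically optimal circuits for arbitrary $n$-qubit diagonal computations.
\emph{Quantum Inf. Comput.}, 4(1):27--47, 2004.

\bibitem{Cao}
Y.~Cao, Y.~Lu, J.~Nie, X.~Sun, and G.~Tian.
Toward minimum graphic parity networks.
arXiv:2509.10070, 2025.

\bibitem{CLRS}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein.
\emph{Introduction to Algorithms}, 3rd edition, Section~17.1. MIT Press, 2009.

\bibitem{Mottonen}
M.~M\"ott\"onen, J.~J. Vartiainen, V.~Bergholm, and M.~M. Salomaa.
Quantum circuits for general multiqubit gates.
\emph{Phys. Rev. Lett.}, 93:130502, 2004.

\bibitem{SA23}
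R.~S. Sarkar and B.~Adhikari.
Scalable quantum circuits for $n$-qubit unitary matrices.
In \emph{IEEE International Conference on Quantum Computing and Engineering (QCE)}, volume~1, pages 1078--1088, 2023.

\bibitem{SA24}
R.~S. Sarkar and B.~Adhikari.
A quantum neural network framework for scalable quantum circuit approximation of unitary matrices.
arXiv:2405.00012, 2024.

\bibitem{Welch}
J.~Welch, D.~Greenbaum, S.~Mostame, and A.~Aspuru-Guzik.
Efficient quantum circuits for diagonal unitaries without ancillas.
arXiv:1306.3991, 2013.

\bibitem{ZHL}
S.~Zhang, K.~Huang, and L.~Li.
Automatic depth-optimized quantum circuit synthesis for diagonal unitary matrices with asymptotically optimal gate count.
arXiv:2212.01002, 2022.

\end{thebibliography}

\end{document}
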